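# Optimal Wasserstein Error Bounds for Mean-Field Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Huggins, Kasprzak, Campbell and Broderick (2020) validate a variational approximation by bounding a Rényi 2-divergence by a computable number $H$ and converting $H$ into a Wasserstein bound. In dimension $d$, their conversion typically costs a factor $\sqrt d$. For the 2-Wasserstein distance, we find the best possible conversion, up to a universal constant, for every mean-field approximation with four moments and every $H$. It is expressed through the individual factors and combines a Kullback–Leibler budget $H$ with a $\chi^2$ budget $e^H-1$. For the $p$-Wasserstein distance, under the original moment assumption, we reduce $\sqrt d$ to the optimal $d^{1/\min(2p,4)}$. For products of $t$-distributions with $h>4$ degrees of freedom, we find the exact order of the worst-case error, which grows only like $d^{1/h}$.

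## 1 Introduction

A variational approximation is useful only if its error is small on the scale of the problem, and the optimization that produces it does not reveal that error. Huggins et al. (2020) showed how to bound it afterwards. Two standard variational objectives give an upper bound $H$ on the 2-divergence between the posterior and the approximation. A transport inequality turns $H$ into a Wasserstein bound, which controls the error in means and uncertainties.

The transport inequality is costly in high dimensions. Its constant is a moment of the norm of the whole parameter vector, so it has order $\sqrt d$ when the coordinates have unit scale. It makes no use of the independence built into mean-field families.

This paper makes three contributions.

**(A) An optimal bound for each approximation.** For every product distribution with four moments and every $H>0$, we determine, up to universal constants, the largest 2-Wasserstein error compatible with $H$ (Theorem 3). No smoothness, functional inequality or further tail condition is needed.

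**(B) A stronger moment bound for every $p$.** We strengthen the polynomial-moment inequality in the main theorem of Huggins et al. and obtain the best possible power of $d$ (Theorem 1).

**(C) The exact rate for their default family.** For products of $t$-distributions, we improve the dependence on both $d$ and $H$, with matching lower bounds (Theorem 5). In an example with $d=10^4$, the bound falls from more than $64$ to less than $0.31$.

Two steps lead to (A). First, mixing the posterior with the approximation removes a known obstacle to tensorizing $\chi^2$ transport inequalities. Second, a stopped martingale shows that two simple budgets describe, up to a constant, which marginals a distribution in a Rényi ball can have. Appendix A contains the proofs.

## 2 Preliminaries

**Divergences.** Let $\phi(x)=x\log x-x+1$. If $\nu$ has density $f$ with respect to $\mu$, put
$$
\mathrm{KL}(\nu|\mu)=\int\phi(f)\,d\mu,\qquad \chi^2(\nu|\mu)=\int(f-1)^2d\mu,\qquad D_2(\nu|\mu)=\log\{1+\chi^2(\nu|\mu)\}.
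$$
All three are infinite if there is no density. Jensen's inequality gives $\mathrm{KL}\le D_2$.

**Variational inference.** Let $\pi^*$ be the unnormalized posterior on $\mathbb R^d$, $\pi$ its normalization, and $\hat\pi$ an approximation. The evidence lower bound and the $\chi$ upper bound (Dieng et al., 2017) are
$$
\mathsf{ELBO}(\eta)=\int\log\frac{d\pi^*}{d\eta}\,d\eta,\qquad \mathsf{CUBO}_2(\hat\pi)=\frac12\log\int\Big(\frac{d\pi^*}{d\hat\pi}\Big)^2d\hat\pi .
$$
Huggins et al. observe that, for $\pi\ll\hat\pi$ and any $\eta$, the number $H=2\{\mathsf{CUBO}_2(\hat\pi)-\mathsf{ELBO}(\eta)\}$ satisfies
$$
D_2(\pi|\hat\pi)\le H. \tag{1}
$$
Our results use only (1). Throughout, $0<H<\infty$ and
$$
\delta:=e^H-1 ,
$$
so that (1) is equivalent to $\chi^2(\pi|\hat\pi)\le\delta$.

**Mean-field approximations.** We write $\hat\pi=\mu_1\otimes\cdots\otimes\mu_n$, where $\mu_i$ is a distribution on a block $\mathbb R^{d_i}$ and $\sum_i d_i=d$. Fully factorized families have $n=d$. Taking $n=1$ allows an arbitrary $\hat\pi$.

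**Wasserstein distance.** With $|\cdot|$ the Euclidean norm, $W_p(\nu,\mu)^p$ is the infimum of $\mathbb E|X-Y|^p$ over couplings of $X\sim\nu$ and $Y\sim\mu$. The smallest 2-Wasserstein bound that follows from (1) is
$$
\Omega(H):=\sup\{W_2(\pi,\hat\pi): D_2(\pi|\hat\pi)\le H\}.
$$
We write $\asymp$ for equality up to universal constant factors, and $\asymp_h$ if the factors may depend on $h$.

### 2.1 Previous work on transport–divergence bounds

**Moment bounds.** The main theorem of Huggins et al. (2020) states that (1) implies
$$
W_p(\pi,\hat\pi)\le 2\inf_c\Big(\int|\theta-c|^{2p}\,\hat\pi(d\theta)\Big)^{1/(2p)}\delta^{1/(2p)}. \tag{2}
$$
Its second part, based on Bolley and Villani (2005), gives a bound proportional to $H^{1/p}+(H/2)^{1/(2p)}$ under exponential moments. Bobkov and Ding (2015) characterize the measures satisfying a $W_1$–Rényi inequality. Bobkov and Duggal (2025) prove versions of (2) for all Rényi orders above one, again with moments of the full norm.

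**Functional inequalities.** Talagrand (1996) proved $W_2^2\le2\,\mathrm{KL}$ for a standard Gaussian reference measure. Liu (2020, Theorem 1.1), refining work of Jourdain, Ding and Ledoux, proved the following. If $\mu=e^{-V}dx$, with $V\in C^1$, satisfies the Poincaré inequality $\operatorname{Var}_\mu\psi\le C_P\int|\nabla\psi|^2d\mu$, then
$$
W_2(\nu,\mu)^2\le 2C_P\,\beta^2\,\chi^2(\nu|\mu)^{1/\beta}\qquad\text{for all }\nu\text{ and all }\beta\ge1. \tag{3}
$$
These bounds are dimension-free, but they exclude polynomial tails and discrete factors. For products with tails of order $x^{-h}$, the scale $d^{1/h}$ appears in the concentration inequalities of Barthe, Cattiaux and Roberto (2005).

**Tensorization.** Transport–KL inequalities tensorize through the sequential coupling of Marton (1996) and Talagrand (1996), which we also use. Jourdain (2012) explained why this argument breaks down for $\chi^2$: conditional divergences are not controlled where the marginal density is small. He obtained a two-factor result with a constant depending on the dimension. Esposito, Vandenbroucque and Gastpar (2026) show that Marton's inequality has no dimension-free analogue for Rényi orders below one. Our two-sided formula is in the spirit of those of Latała (1997) and Hitczenko and Montgomery-Smith (2001) for sums of independent variables. We know of no earlier formula of this kind for $\Omega$.

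**Other information about the posterior.** Biswas and Mackey (2024) estimate Wasserstein bounds by running coupled Markov chains. Such methods use more than (1) and fall outside our optimality statement.

## 3 Error bounds for factorized approximations

### 3.1 Polynomial moments

Fix any centers $c_i\in\mathbb R^{d_i}$, and define
$$
K_q:=\Big(\sum_{i=1}^n\int|x-c_i|^q\,\mu_i(dx)\Big)^{1/q}.
$$

**Theorem 1.** *Let $p\ge1$, and assume (1) and $K_{2p}<\infty$. If $p\le2$ or $n=1$, then*
$$
W_p(\pi,\hat\pi)\le 2^{1-1/p}K_{2p}\,\delta^{1/(2p)}.
$$
*If $p>2$, then, with a constant $C_p$ depending only on $p$,*
$$
W_p(\pi,\hat\pi)\le C_p\max(K_4,K_{2p})\,\delta^{1/(2p)}.
$$

The case $n=1$ already implies (2). For $p\le2$, splitting a block into independent sub-blocks can only decrease the bound. For $d$ identically distributed coordinates, the factor $\sqrt d$ in (2) becomes $d^{1/\min(2p,4)}$. No smaller power is possible.

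**Proposition 2.** *For all $p\ge1$, $d\ge1$ and $0<\delta\le1$, there exist $\hat\pi=\mu_1^{\otimes d}$ with $\int|x|^{2p}d\mu_1\le1$ and $\pi$ satisfying (1) such that*
$$
W_p(\pi,\hat\pi)\ge(d\delta/8)^{1/\min(2p,4)}.
$$

### 3.2 An optimal bound for every product distribution

Theorem 1 is sharp over a class of approximations, but it can be loose for a given one. To adapt to $\hat\pi$, let $\mathcal A(H)$ be the set of tuples of distributions $(\rho_1,\dots,\rho_n)$ that satisfy the two budgets
$$
\sum_i\mathrm{KL}(\rho_i|\mu_i)\le H,\qquad \sum_i\chi^2(\rho_i|\mu_i)\le e^H-1 .
$$
Define
$$
S(H)^2:=\sup_{\mathcal A(H)}\ \sum_iW_2(\rho_i,\mu_i)^2 .
$$
The Lagrangian relaxation of this problem separates over the factors. For $a,b\ge0$, let
$$
\Lambda_i(a,b):=\sup_{\rho:\ \chi^2(\rho|\mu_i)<\infty}\big\{W_2(\rho,\mu_i)^2-a\,\mathrm{KL}(\rho|\mu_i)-b\,\chi^2(\rho|\mu_i)\big\},
$$
$$
B(H)^2:=\inf_{a,b\ge0}\Big\{aH+b(e^H-1)+\sum_i\Lambda_i(a,b)\Big\}. \tag{4}
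$$

**Theorem 3 (Main result).** *Let $\hat\pi$ be any product distribution with finite fourth moments, and let $\kappa=(3+\sqrt5)/2<2.62$. Every $\pi$ satisfying (1) obeys*
$$
W_2(\pi,\hat\pi)\le\kappa B(H). \tag{5}
$$
*Moreover, for every $H>0$, we have $S(H)\le B(H)\le3S(H)$ and*
$$
\tfrac1{40}\,S(H)\le\Omega(H)\le 8\,S(H).
$$
*In particular, $\Omega(H)\le\kappa B(H)\le315\,\Omega(H)$.*

Thus no 2-Wasserstein bound deduced from (1) can improve on (5) by more than a universal factor, even if it is designed for one particular $\hat\pi$ and $H$. This applies to both parts of the theorem of Huggins et al. and to the $W_2$ bounds that (1) gives through the inequalities of Section 2.1.

The lower bound rests on the following description of marginals. Part (a) is standard, and part (b) is its converse up to a constant.

**Proposition 4.** *Let $\hat\pi$ be any product distribution.*

*(a) If $\pi$ satisfies (1), then its tuple of block marginals lies in $\mathcal A(H)$.*

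*(b) If $(\rho_i)\in\mathcal A(H)$, then some $\pi$ satisfying (1) has block marginals $(1-t_i)\mu_i+t_i\rho_i$ with $t_i\in[1/20,1]$ for all $i$.*

**Remark.** Since $D_2$ is additive over products, one might expect the single budget $\sum_iD_2(\rho_i|\mu_i)\le H$ in place of our two. That would amount to considering only product posteriors. Proposition 6 shows that it underestimates $\Omega(H)$ by an unbounded factor.

## 4 Using the bounds in a variational workflow

In the workflow of Huggins et al., only the conversion of $H$ into a Wasserstein bound changes. The new step needs no further evaluations of $\pi^*$.

1. Obtain upper bounds on the functions $\Lambda_i$.
2. Minimize (4) over $(a,b)$. Every choice of $(a,b)$ gives a valid bound, and the exact objective is convex.
3. Report the smallest of (5), Theorem 1 and any family-specific bound, such as (6) below.

**Closed forms.** Earlier inequalities correspond to particular choices of $(a,b)$. A Gaussian factor of variance $\sigma_i^2$ has $\Lambda_i(2\sigma_i^2,0)=0$. A factor satisfying (3) has $\Lambda_i(0,2C_P)=0$. By Theorem 1, every factor has $\Lambda_i(0,b)\le b^{-1}\int|x-c_i|^4d\mu_i$.

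**Scalar factors.** If $\mu_i$ is an atomless distribution on $\mathbb R$ with quantile function $Q$, the monotone coupling gives
$$
\Lambda_i(a,b)=\sup_\gamma\int_0^1\Big[\{Q(u)-Q(\gamma(u))\}^2\gamma'(u)-a\,\phi(\gamma'(u))-b\{\gamma'(u)-1\}^2\Big]du .
$$
Here $\gamma$ ranges over nondecreasing absolutely continuous maps of $[0,1]$ onto itself with $\gamma'\in L^2$. In a location–scale family with scales $\sigma_i$, we have $\Lambda_i(a,b)=\sigma_i^2\Lambda(a/\sigma_i^2,b/\sigma_i^2)$ for a single function $\Lambda$. This function does not depend on the model, the data or the dimension.

**Transformed products.** Suppose $\hat\pi$ is the image of a product under a bijection that multiplies distances by factors in $[L_1,L_2]$. Since $D_2$ is invariant, $\Omega(H)$ changes by a factor in the same interval. The bounds therefore extend to such families, with an additional loss of at most $L_2/L_1$.

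## 5 Two case studies

### 5.1 Case study #1: products of $t$-distributions

Huggins et al. recommend products of $t$-distributions with $h=40$ degrees of freedom. These have no exponential moments and satisfy no Poincaré inequality, so neither the second part of their theorem nor (3) applies directly.

Let $\mu_i$ be the law of $m_i+\sigma_iT$, where $T$ is a standard $t$ variable with $h>4$ degrees of freedom. Put
$$
\|\sigma\|_h=\Big(\sum_i\sigma_i^h\Big)^{1/h},\qquad \tau_R=\frac{h\max_i\sigma_i^2+R^2}{h-1},\qquad \Gamma_k(R)=\sum_i\mathbb E(\sigma_i|T|-R)_+^k .
$$

**Theorem 5.** *Under (1), for every $R>0$,*
$$
W_2(\pi,\hat\pi)\le\sqrt{2\tau_R\delta}+\Gamma_2(R)^{1/2}+\Big\{\Gamma_2(R)+\sqrt{\delta\,\Gamma_4(R)}\Big\}^{1/2}. \tag{6}
$$
*Uniformly in $d$, the scales $\sigma_i$ and $H>0$,*
$$
\Omega(H)\asymp_h\|\sigma\|_h\,\min\big\{\delta^{1/2-1/h},\ \delta^{1/h}\big\}. \tag{7}
$$
*For $\delta\le1$, the bound (6) with $R=\|\sigma\|_h\delta^{-1/h}$ attains this order.*

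For $h=40$ and unit scales, the bounds compare as follows.

| | Order for $\delta\le1$ | Order for $\delta\ge1$ | Value at $d=10^4$, $\delta=0.01$ |
|---|---|---|---|
| Huggins et al., (2) | $d^{1/2}\delta^{1/4}$ | $d^{1/2}\delta^{1/4}$ | $>64$ |
| Theorem 1 | $d^{1/4}\delta^{1/4}$ | $d^{1/4}\delta^{1/4}$ | $<6.2$ |
| Theorem 5 | $d^{1/40}\delta^{19/40}$ | $d^{1/40}\delta^{1/40}$ | $<0.31$ |

The last entry is (6) with $R=6$. In this example $\Omega(H)>0.079$, so that bound is within a factor of four of the best possible. Appendix A.8 derives these numbers.

### 5.2 Case study #2: inclusion indicators

Mean-field approximations for variable selection have Bernoulli factors. Theorem 3 gives their worst-case error in every sparsity regime.

**Proposition 6.** *Let $\hat\pi=\mathrm{Bernoulli}(q)^{\otimes d}$ with $0<q\le1/2$, and let $k=dq$. Then*
$$
\Omega(H)^2\asymp\min\Big\{d,\ \sqrt{k\delta},\ \sqrt{kH}+\frac{H}{\log(e+H/k)}\Big\}.
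$$
*If $k=1$, $H\ge1$ and $d\ge H\delta$, then $\Omega(H)^2\asymp H/\log(e+H)$, whereas every product distribution $\pi$ satisfying (1) has $W_2(\pi,\hat\pi)^2\le4\sqrt H$.*

The second term of the minimum comes from the $\chi^2$ budget and the third from the KL budget. Each can be arbitrarily smaller than the other two, so neither budget can be dropped from Theorem 3.

## 6 Conclusion

For mean-field approximations, Theorem 3 determines up to a universal constant how much a bound on the 2-divergence says about the 2-Wasserstein error. For the default $t$ family, this removes almost all of the dimension dependence in the earlier bound.

The results have four limitations. The universal constants are not optimized. For $p\ne2$, we obtain the optimal power of $d$ under moment conditions, but not an optimal bound for each $\hat\pi$. Optimality concerns $W_2$ itself, and a single summary such as the mean may admit a smaller direct bound. Finally, any Monte Carlo error in $H$ must still be controlled separately.

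## A Proofs

Write $\mu=\hat\pi$. If $\mu$ has $2p$ moments and $\chi^2(\nu|\mu)<\infty$, then $\nu$ has $p$ moments by Cauchy–Schwarz. All Wasserstein distances below are therefore finite.

### A.1 Mixtures and sequential couplings

The first lemma is elementary. Its limit as $s\to0$ is related to the comparison of $W_2$ with its linearization in Peyre (2018).

**Lemma 7.** *Let $\nu,\mu$ be any distributions with $p$ moments, and let $\nu^s=(1-s)\mu+s\nu$ for $s\in[0,1]$. Then*
$$
W_p(\nu^s,\mu)\ge\{1-(1-s)^{1/p}\}\,W_p(\nu,\mu)\ge\frac sp\,W_p(\nu,\mu).
$$
*Also, $\chi^2(\nu^s|\mu)=s^2\chi^2(\nu|\mu)$.*

*Proof.* Leaving the common part $s\nu$ in place gives $W_p(\nu,\nu^s)^p\le(1-s)W_p(\nu,\mu)^p$. Apply the triangle inequality and $(1-s)^{1/p}\le1-s/p$. The last identity is immediate. ∎

Now let $\nu=f\mu$ with $f\in L^2(\mu)$. Define
$$
f_i=\mathbb E_\mu(f\mid x_1,\dots,x_i),\qquad f_0=1,\qquad g_i=f_i/f_{i-1},
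$$
with $g_i=1$ where $f_{i-1}=0$. The conditional law of block $i$ under $\nu$, given $x_{<i}$, is $\nu_i=g_i\mu_i$. Put $\chi_i^2=\chi^2(\nu_i|\mu_i)$, which is a function of $x_{<i}$. The chain rule and the orthogonality of the increments $f_i-f_{i-1}$ give
$$
\sum_i\mathbb E_\nu\,\mathrm{KL}(\nu_i|\mu_i)=\mathrm{KL}(\nu|\mu),\qquad \sum_i\mathbb E_\mu\big(f_{i-1}^2\chi_i^2\big)=\chi^2(\nu|\mu). \tag{8}
$$

A *sequential coupling* draws $(X_i,Y_i)$, given the $\sigma$-field $\mathcal F_{i-1}$ of the earlier pairs, from a coupling of $\nu_i(\cdot|X_{<i})$ and $\mu_i$. Then $X\sim\nu$ and $Y\sim\mu$. Optimal couplings can be chosen measurably (Villani, 2009, Corollary 5.22), so
$$
W_2(\nu,\mu)^2\le\sum_i\mathbb E_\nu\,W_2(\nu_i,\mu_i)^2. \tag{9}
$$

### A.2 Proof of Theorem 1

Translate so that all $c_i=0$, and let $\chi^2(\nu|\mu)\le\delta$. Use the sequential coupling that leaves $\min(g_i,1)\mu_i$ in place and couples the remainders independently. For $q\ge1$,
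$$
\mathbb E\big(|X_i-Y_i|^q\mid\mathcal F_{i-1}\big)\le2^{q-1}N_{i,q},\qquad N_{i,q}:=\int|x|^q\,|g_i-1|\,d\mu_i. \tag{10}
$$
Cauchy–Schwarz gives $N_{i,p}\le(\int|x|^{2p}d\mu_i)^{1/2}\chi_i$. Let $V_i\ge0$ be functions of $x_{<i}$. Two more applications of Cauchy–Schwarz, together with (8), give
$$
\sum_i\mathbb E_\nu(N_{i,p}V_i)\le\sum_i\Big(\int|x|^{2p}d\mu_i\Big)^{1/2}\mathbb E_\mu(f_{i-1}\chi_iV_i)\le K_{2p}^p\sqrt\delta\,\max_i\|V_i\|_{L^2(\mu)}. \tag{11}
$$

**The case $p\le2$ or $n=1$.** Here $|X-Y|^p\le\sum_i|X_i-Y_i|^p$. Apply (10) and (11) with $\nu=\pi$ and $V_i=1$.

**The case $p>2$.** Let $r=p/2$ and $\nu=(\pi+\mu)/2$. Then $f_i\ge1/2$ and $\chi^2(\nu|\mu)\le\delta/4$. By Lemma 7, $W_p(\pi,\mu)\le2p\,W_p(\nu,\mu)$. Below, $C_p$ may change from line to line.

For nonnegative adapted variables $Z_i$, the Burkholder–Rosenthal inequality (Burkholder, 1973; Hitczenko, 1990) states that
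$$
\mathbb E\Big(\sum_iZ_i\Big)^r\le C_p\Big[\mathbb E\Big\{\sum_i\mathbb E(Z_i|\mathcal F_{i-1})\Big\}^r+\sum_i\mathbb EZ_i^r\Big].
$$
Take $Z_i=|X_i-Y_i|^2$. By (10) and (11), the last sum is at most $2^{p-1}K_{2p}^p\sqrt\delta$. It remains to prove
$$
\mathbb E_\nu\Big(\sum_iN_{i,2}\Big)^r\le C_p(K_4^p+K_{2p}^p)\sqrt\delta. \tag{12}
$$

Put $u_i=\int(\sqrt{g_i}-1)^2d\mu_i$, $U_i=\sum_{j\le i}u_j$ and $U=U_n$. Each $U_i$ is a function of $x_{<i}$. Since $\int\sqrt{g_i}\,d\mu_i=1-u_i/2\le e^{-u_i/2}$, the process $\sqrt{f_i}\,e^{U_i/2}$ is a $\mu$-supermartingale. Hence $\mathbb E_\mu e^{U/2}\le\sqrt2$, and each moment of $U$ under $\mu$ is bounded by a constant depending only on its order.

Also $u_i\le\chi_i^2\le4f_{i-1}^2\chi_i^2$, so (8) gives $\mathbb E_\mu U\le\delta$. Writing $f=1+(f-1)$, we obtain
$$
\mathbb E_\nu U^{r/2}\le(\mathbb E_\mu U\cdot\mathbb E_\mu U^{r-1})^{1/2}+(\delta\,\mathbb E_\mu U^r)^{1/2}\le C_p\sqrt\delta. \tag{13}
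$$

For $g\ge0$ we have $(\sqrt g-1)^2\le|g-1|\le2|\sqrt g-1|+(\sqrt g-1)^2$. The Cauchy–Schwarz and Hölder inequalities therefore give
$$
N_{i,2}\le2\Big(\int|x|^4d\mu_i\Big)^{1/2}u_i^{1/2}+N_{i,p}^{1/r}u_i^{1-1/r}.
$$
Sum over $i$ and apply the same two inequalities, using $\sum_iu_i(1+U_i)^{-2}\le\int_0^\infty(1+t)^{-2}dt=1$. This yields
$$
\sum_iN_{i,2}\le2K_4^2U^{1/2}+\Big\{\sum_iN_{i,p}(1+U_i)^{2r-2}\Big\}^{1/r}.
$$
Now (12) follows from (13) and from (11) with $V_i=(1+U_i)^{2r-2}$. ∎

### A.3 Proof of Proposition 2

For $p\le2$, put $q=\delta/(2d)$. Let $\mu_1$ have mass $q$ at $q^{-1/(2p)}$ and mass $1-q$ at $0$. Let $\pi$ be the point mass at the origin. Then
$$
\chi^2(\pi|\mu)=(1-q)^{-d}-1\le(1-\delta/2)^{-1}-1\le\delta,
$$
and
$$
W_p(\pi,\mu)^p\ge q^{-1/2}(1-e^{-\delta/2})\ge q^{-1/2}\delta/4=\sqrt{d\delta/8}.
$$

For $p>2$, take $\mu_1=\mathrm{Bernoulli}(1/2)$ and $\pi=\mathrm{Bernoulli}(1/2+t)^{\otimes d}$ with $t=\frac12\sqrt{H/d}$. Then $D_2(\pi|\mu)=d\log(1+4t^2)\le H$. Since $H\ge\delta/2$, we get $W_p^2\ge W_2^2=dt\ge\sqrt{d\delta/8}$. ∎

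### A.4 Proof of Proposition 4

**Part (a).** Let $\pi_i$ be the marginals. The KL budget follows from
$$
H\ge\mathrm{KL}(\pi|\mu)=\mathrm{KL}(\pi|\otimes_i\pi_i)+\sum_i\mathrm{KL}(\pi_i|\mu_i).
$$
The functions $d\pi_i/d\mu_i-1$ are the projections of $d\pi/d\mu-1$ onto mutually orthogonal subspaces of $L^2(\mu)$. Bessel's inequality gives the $\chi^2$ budget.

**Part (b).** If $H\le8$, take the product distribution with all $t_i=1/20$. Since $(e^8-1)/8<400$,
$$
D_2(\pi|\mu)=\sum_i\log\Big\{1+\frac{\chi^2(\rho_i|\mu_i)}{400}\Big\}\le\frac{e^H-1}{400}\le H.
$$
From now on let $H>8$ and $L=e^{H/2}$.

*Step 1: splitting the densities.* In this proof let $g_i=d\rho_i/d\mu_i$. Define
$$
\epsilon_i=\int(g_i-L)_+\,d\mu_i,\qquad v_i=(g_i-L)_+-\epsilon_i,\qquad w_i=g_i-v_i=\min(g_i,L)+\epsilon_i .
$$
Each $w_i$ is a probability density bounded by $L+1$, and each $v_i$ has mean zero. Convexity gives $\phi(x)\ge(x-L)_+\log L$, and clearly $(x-L)_+\le|x-1|$. Hence
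$$
\sum_i\epsilon_i\le\frac H{\log L}=2,\qquad\sum_i\int v_i^2\,d\mu_i\le\delta. \tag{14}
$$
We also have
$$
\int\phi(w_i)\,d\mu_i\le\int\phi(g_i)\,d\mu_i. \tag{15}
$$
This is trivial if $\epsilon_i=0$. Otherwise, convexity gives $\phi(g_i)-\phi(w_i)\ge v_i\log w_i$. Since $w_i\le L+\epsilon_i$, with equality where $g_i>L$,
$$
\int v_i\log w_i\,d\mu_i=\epsilon_i\Big\{\log(L+\epsilon_i)-\int\log w_i\,d\mu_i\Big\}\ge0.
$$

*Step 2: a stopped product for the bounded parts.* Define $F_0=1$ and
$$
F_i=F_{i-1}\Big[1+\tfrac14\,\mathbf 1(F_{i-1}\le L)\,\{w_i(x_i)-1\}\Big].
$$
This is a positive $\mu$-martingale that stays constant once it exceeds $L$. Thus $F_n\le L(1+L/4)\le e^H$, and the distribution $\xi=F_n\mu$ satisfies $\chi^2(\xi|\mu)\le\delta$.

The square bracket is the conditional density of block $i$ under $\xi$. The chain rule, convexity of $\phi$ and (15) give $\mathrm{KL}(\xi|\mu)\le H/4$. On the other hand, $x\log x\ge-1/e$ gives $\mathrm{KL}(\xi|\mu)\ge\xi(F_n>L)\log L-1/e$. Therefore
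$$
\xi(F_n>L)\le\frac12+\frac2{eH}<\frac35 .
$$
The $i$th marginal of $\xi$ has density $1+s_i(w_i-1)$, where $s_i=\frac14\,\xi(F_{i-1}\le L)$. Since $F_{i-1}>L$ implies $F_n>L$, we have $s_i\in[1/10,1/4]$.

*Step 3: a sum for the large parts.* Let $G=1+\sum_is_iv_i(x_i)$. By (14), $G\ge1-\frac14\sum_i\epsilon_i>0$. So $G\mu$ is a distribution with marginal densities $1+s_iv_i$. By independence and (14), $\chi^2(G\mu|\mu)\le\delta/16$.

Take $\pi=\frac12(F_n+G)\mu$. Convexity gives $\chi^2(\pi|\mu)\le\delta$. The $i$th marginal density of $\pi$ is $1+\frac{s_i}2(g_i-1)$, so $t_i=s_i/2\ge1/20$. ∎

### A.5 Proof of Theorem 3

We suppress the argument $H$.

**The bound $\Omega\le\kappa B$.** Let $s=(\sqrt5-1)/2$, so that $1-s=s^2$ and $\kappa=1/(1-s)$. Given $\pi$ satisfying (1), put $\nu=(1-s)\mu+s\pi$. By Lemma 7,
$$
W_2(\pi,\mu)\le\kappa\,W_2(\nu,\mu),\qquad\chi^2(\nu|\mu)\le s^2\delta .
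$$
In particular, $\mathrm{KL}(\nu|\mu)\le H$. In the notation of Appendix A.1, we have $f_{i-1}\ge1-s=s^2$. So (8) gives
$$
\sum_i\mathbb E_\nu\chi_i^2=\sum_i\mathbb E_\mu(f_{i-1}\chi_i^2)\le s^{-2}\sum_i\mathbb E_\mu(f_{i-1}^2\chi_i^2)\le\delta .
$$
By (9), the definition of $\Lambda_i$ and (8), for all $a,b\ge0$,
$$
W_2(\nu,\mu)^2\le\sum_i\mathbb E_\nu\big\{a\,\mathrm{KL}(\nu_i|\mu_i)+b\,\chi_i^2+\Lambda_i(a,b)\big\}\le aH+b\delta+\sum_i\Lambda_i(a,b).
$$
This proves (5).

**The bound $S\le40\,\Omega$.** Given $(\rho_i)\in\mathcal A(H)$, take $\pi$ from Proposition 4(b), with marginals $\pi_i$. Any coupling of $\pi$ and $\mu$ induces couplings of their marginals. By Lemma 7,
$$
\Omega^2\ge\sum_iW_2(\pi_i,\mu_i)^2\ge\sum_i\frac{t_i^2}4W_2(\rho_i,\mu_i)^2\ge\frac1{1600}\sum_iW_2(\rho_i,\mu_i)^2 .
$$
Theorem 1 shows that $\Omega$ is finite, so $S$ is finite too.

**The bounds $S\le B\le3S$.** The first follows by summing the defining inequalities of the $\Lambda_i$ over a tuple in $\mathcal A(H)$. For the second, take any $\rho_1,\dots,\rho_n$ with finite $\chi^2$ divergences, and put
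$$
\omega_i=W_2(\rho_i,\mu_i)^2,\qquad\psi_i=\frac{\mathrm{KL}(\rho_i|\mu_i)}H+\frac{\chi^2(\rho_i|\mu_i)}\delta .
$$
For any index set $J$, replacing $\rho_i$ by $\mu_i$ outside $J$ shows that
$$
\sum_{i\in J}\psi_i\le1\quad\Longrightarrow\quad\sum_{i\in J}\omega_i\le S^2. \tag{16}
$$
We also claim that
$$
\omega_i\le S^2\max(1,4\psi_i). \tag{17}
$$
If $\chi^2(\rho_i|\mu_i)\le\delta$, then $\mathrm{KL}(\rho_i|\mu_i)\le H$. Changing only factor $i$ then gives a tuple in $\mathcal A(H)$, so $\omega_i\le S^2$. Otherwise, apply this observation to $(1-t)\mu_i+t\rho_i$ with $t^2=\delta/\chi^2(\rho_i|\mu_i)$. Lemma 7 gives $t^2\omega_i/4\le S^2$, which proves (17).

Let $I=\{i:\omega_i>4S^2\psi_i\}$. By (17), $\psi_i<1/4$ for every $i\in I$. If $\sum_I\psi_i>1$, then some $J\subset I$ has $3/4<\sum_J\psi_i\le1$. This gives $\sum_J\omega_i>3S^2$, contradicting (16). Hence $\sum_I\psi_i\le1$, and (16) yields
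$$
\sum_{i=1}^n(\omega_i-4S^2\psi_i)\le\sum_{i\in I}\omega_i\le S^2 .
$$
Taking suprema over the $\rho_i$ gives $\sum_i\Lambda_i(4S^2/H,\,4S^2/\delta)\le S^2$. Thus $B^2\le4S^2+4S^2+S^2=9S^2$.

The remaining claims follow from $3\kappa<8$ and $120\kappa<315$. ∎

### A.6 Proof of Theorem 5

Translate so that all $m_i=0$.

**The explicit bound.** Let $q_i$ be the density of $\mu_i$, and put $\zeta_i(x)=(h\sigma_i^2+x^2)/(h-1)$. Differentiation shows that $\zeta_i(t)q_i(t)=\int_t^\infty y\,q_i(y)\,dy$. The classical argument of Cacoullos (1982) then gives, for smooth $\psi$,
$$
\operatorname{Var}_{\mu_i}\psi\le\iint_{x<y}(y-x)\int_x^y\psi'(t)^2dt\ \mu_i(dx)\mu_i(dy)=\int\zeta_i\,\psi'^2\,d\mu_i .
$$
The map $J_i(x)=\int_0^x\zeta_i^{-1/2}$ is a diffeomorphism of $\mathbb R$. It sends $\mu_i$ to a distribution with a smooth positive density and Poincaré constant at most $1$. Poincaré inequalities tensorize, so the same holds for the image of $\mu$ under $J=(J_1,\dots,J_d)$.

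Let $P$ clip every coordinate to $[-R,R]$, and write $P_\#$ for the pushforward. The map $P\circ J^{-1}$ is $\sqrt{\tau_R}$-Lipschitz, and $J$ preserves $\chi^2$. So (3) gives $W_2(P_\#\pi,P_\#\mu)^2\le2\tau_R\beta^2\delta^{1/\beta}$. By the triangle inequality, for every $\beta\ge1$,
$$
W_2(\pi,\mu)\le\big(2\tau_R\beta^2\delta^{1/\beta}\big)^{1/2}+\Gamma_2(R)^{1/2}+\Big\{\mathbb E_\pi\sum_i(|x_i|-R)_+^2\Big\}^{1/2}. \tag{18}
$$
Under $\mu$, the last sum has mean $\Gamma_2(R)$ and, by independence, variance at most $\Gamma_4(R)$. Its mean under $\pi$ is therefore at most $\Gamma_2(R)+\sqrt{\delta\Gamma_4(R)}$. Taking $\beta=1$ proves (6).

**The upper bound in (7).** Rescale so that $\|\sigma\|_h=1$. Constants now depend only on $h$. The polynomial tails of $T$ give, for $k\in\{0,2,4\}$ and $R\ge1$,
$$
\sum_i\int_{|x|>R}|x|^k\,d\mu_i\le CR^{k-h},\qquad\sum_i\mu_i(|x|>R)\ge cR^{-h}. \tag{19}
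$$
Also $\tau_R\le CR^2$ for $R\ge1$.

If $\delta\le1$, take $R=\delta^{-1/h}$. Then $\Gamma_k(R)\le C\delta R^k$ for $k=2,4$. Every term of (6) is at most $CR\sqrt\delta=C\delta^{1/2-1/h}$.

If $\delta\ge1$, take $R=\delta^{1/(2h)}$ and $\beta=h$ in (18). The first two terms are at most $C\delta^{1/h}$. For the third, we use the two budgets of Proposition 4(a) for the marginals $\pi_i$.

The entropy inequality gives $\lambda\pi_i(A)\le\mathrm{KL}(\pi_i|\mu_i)+e^\lambda\mu_i(A)$ for every event $A$ and $\lambda>0$. Take $\lambda=H/2$, and note that $H\ge\log2$ and $e^{H/2}\le\sqrt2R^h$. Then
$$
\sum_i\pi_i(|x|>R)\le\frac2H\big(H+Ce^{H/2}R^{-h}\big)\le C .
$$
Put $R'=\delta^{1/h}\ge R$. The $\chi^2$ budget, Cauchy–Schwarz and (19) give
$$
\sum_i\int_{|x|>R'}x^2\,d\pi_i\le C(R')^{2-h}+\{C\delta(R')^{4-h}\}^{1/2}\le C(R')^2 .
$$
Splitting the range $|x|>R$ at $R'$ now gives $\sum_i\int_{|x|>R}x^2\,d\pi_i\le C(R')^2$. Thus the third term of (18) is also at most $C\delta^{1/h}$.

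**The lower bound in (7).** Let $E_R=\{\max_i|x_i|>R\}$. By independence and (19), there are $c_1>0$ and $C_1\ge1$ such that
$$
c_1R^{-h}\le\mu(E_R)\le C_1R^{-h}\qquad(R\ge1).
$$

For $\delta\le1$, take $R=(2C_1/\delta)^{1/h}$ and $\pi=\mu(\cdot\mid E_R^c)$. Since $\mu(E_R)\le\delta/2$, we have $\chi^2(\pi|\mu)\le\delta$. All mass in $E_{2R}$ must move a distance at least $R$, so
$$
W_2(\pi,\mu)^2\ge R^2\mu(E_{2R})\ge c\,\delta^{1-2/h}.
$$

For $\delta$ above a sufficiently large constant $\delta_0(h)$, take $R=(c_1\delta)^{1/h}$ and $\pi=\mu(\cdot\mid E_R)$. Then $\chi^2(\pi|\mu)\le\delta$ and $\mu(E_{R/2})\le1/2$. At least half the mass must move a distance at least $R/2$, so $W_2(\pi,\mu)^2\ge R^2/8$.

Monotonicity of $\Omega$ covers the range $1\le\delta\le\delta_0(h)$. ∎

### A.7 Proof of Proposition 6

Write $\rho_i=\mathrm{Bernoulli}(q+t_i)$. Since $\phi(1+y)\asymp|y|\log(1+|y|)$ for $y\ge-1$, and $q\le1-q$,
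$$
W_2(\rho_i,\mu_i)^2=|t_i|,\qquad\chi^2(\rho_i|\mu_i)=\frac{t_i^2}{q(1-q)},\qquad\mathrm{KL}(\rho_i|\mu_i)\asymp|t_i|\log\Big(1+\frac{|t_i|}q\Big).
$$
Put $z=\sum_i|t_i|$. By Jensen's inequality, a tuple in $\mathcal A(H)$ satisfies
$$
z\le d,\qquad z^2\le k\delta,\qquad z\log(1+z/k)\le CH
$$
for a universal $C\ge1$. Conversely, if $z$ satisfies these conditions, then $t_i=cz/d$ gives a tuple in $\mathcal A(H)$ for a small universal $c>0$.

The largest $z$ allowed by the third condition has order $\sqrt{kH}$ when $H\le k$, and order $H/\log(e+H/k)$ when $H\ge k$. In both cases this is the order of the sum of the two expressions. Theorem 3 now gives the formula for $\Omega$, including the stated special case.

Finally, let $q=1/d$, and suppose $\pi=\otimes_i\rho_i$ satisfies (1). Put $y_i=\chi^2(\rho_i|\mu_i)$. Then $|t_i|\le\sqrt{y_i/d}$ and $\sum_i\log(1+y_i)\le H$. The indices with $y_i\le1$ have $\sum y_i\le2H$, so they contribute at most $\sqrt{2H}$ to $z$. There are at most $2H$ other indices, and each contributes at most $\sqrt{\delta/d}\le H^{-1/2}$. Hence $W_2(\pi,\mu)^2=z\le4\sqrt H$. ∎

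### A.8 The numerical values in Section 5.1

For $h=40$, we have $\mathbb ET^2=40/38$ and $\mathbb ET^4=4800/1368$. The bound (2) is at least $2(d\,\mathbb ET^2)^{1/2}\delta^{1/4}>64$. Theorem 1 gives $\sqrt2\,(d\delta\,\mathbb ET^4)^{1/4}<6.2$.

Let $q_T$ be the density of $T$, and put $\ell=(h+R^2)/R$. The inequality $(h+x^2)(h+R^2)\ge(h+xR)^2$ gives $q_T(R+y)\le q_T(R)(1+y/\ell)^{-h-1}$ for $y\ge0$. Integrating,
$$
\mathbb E(|T|-R)_+^k\le\frac{2\,q_T(R)\,\ell^{k+1}\,k!}{h(h-1)\cdots(h-k)} .
$$
For $R=6$, we have $q_T(6)\le(2\pi)^{-1/2}\,1.9^{-20.5}<7.8\times10^{-7}$. Hence $\Gamma_2<1.1\times10^{-3}$ and $\Gamma_4<1.6\times10^{-3}$. With $\tau_6=76/39$, the right side of (6) is less than $0.198+0.034+0.072<0.31$.

For the lower bound, the density $1+0.1\operatorname{sign}(x_1)$ with respect to $\mu$ has $\chi^2$ divergence $0.01$. It shifts the first mean by $0.1\,\mathbb E|T|$. This exceeds $0.079$, because $\mathbb E|T|$ is at least the mean absolute value of a standard Gaussian. Therefore $\Omega(H)>0.079$. ∎
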